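# Learning Max-Plus Automata from Membership Queries Alone under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** L\*-style algorithms for weighted automata over the max-plus semiring need an equivalence oracle and may run forever. We avoid both drawbacks by allowing errors on an $\varepsilon$-fraction of the words of a given length $\ell$, drawn from a product distribution. For every $n$-state max-plus automaton, with arbitrary weights in $\mathbb R\cup\{-\infty\}$, non-adaptive membership queries yield a program that returns the *exact* weight of the remaining words. The number of arithmetic operations is $\mathrm{poly}(n,|\Sigma|,1/\varepsilon)\cdot(2\ell)^{O(\log 2n)}$, whatever the weights. It is polynomial if only boundedly many runs on a word can have equal weight, in particular for $k$-ambiguous automata with $k$ fixed. For layered automata with generic weights, under the uniform distribution, a second polynomial-time algorithm returns a max-plus automaton that has error $\varepsilon$ and never overestimates a weight. Under standard cryptographic assumptions, polynomial time is impossible for arbitrary distributions, even at ambiguity three.

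## 1 Introduction

*Background.* Angluin's L\* algorithm [1] learns a finite automaton from membership and equivalence queries, and it extends to weighted finite automata (WFAs) over fields and principal ideal domains [4, 9]. Okudono, Waga, Sekiyama and Hasuo [15] studied the max-plus semiring, where the weight of a word is the reward of its best run. They proved that their algorithm terminates when all entries of the target are finite and rational. They also gave a three-state target on which it diverges.

Their paper identifies two obstacles to learning a max-plus model of a black box. Black boxes seldom come with an equivalence oracle. Moreover, L\*-style algorithms use rows of the Hankel matrix as states, while the states of a max-plus WFA need not be rows. The paper asks for classes of learnable targets that have $-\infty$ entries, and for efficient ways to go beyond the rows.

*Active WFA Learning without Equivalence Queries.* We address these questions in the PAC model with membership queries [1, 18].

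**Problem 1.** A hidden function $f:\Sigma^\ell\to\mathbb R\cup\{-\infty\}$ is computed by a max-plus WFA. We are given a bound on its size, a number $\varepsilon\in(0,1)$, a membership oracle for $f$, and unlabelled samples from a distribution $D$ on $\Sigma^\ell$. The desired output is a program $h$, using no oracle, such that
$$\Pr_{w\sim D}[h(w)\ne f(w)]\le\varepsilon$$
in expectation over the learner's random choices.

Any difference between $h(w)$ and $f(w)$ counts as an error, however small. Thus the weights cannot be rounded, although the target may take exponentially many values. A high-probability guarantee follows from Markov's inequality.

*Outline of the Algorithm.* Cutting words at one position gives a table
$$H(u,v)=\max_k\,(x_k(u)+y_k(v)),$$
where $k$ ranges over the hidden states. We replace the maximum by the *formal sum* of the numbers $x_k(u)+y_k(v)$. This sum is bilinear, and its coefficients are small integers regardless of the weights. The oracle reveals only its largest point, but this information is a convex constraint on the sum.

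Convex optimization then lets us complete the table from a few random rows and columns, even if some of their entries are wrong. The error rate grows by a factor proportional to the number of states that can tie. We obtain the rows and columns recursively, from the two halves of the word. The loss is therefore paid only $O(\log\ell)$ times.

*Contributions.*

- We give a polynomial-time, noise-tolerant procedure that completes most entries of a low-rank max-plus table exactly (Theorem 10).
- We solve Problem 1 for **every** max-plus WFA in quasi-polynomial time under product distributions. The time is polynomial when the number of tied runs is bounded. The result extends to hidden Markov sources whose states have probabilities bounded below (Theorem 11, Corollary 12). Here the hypothesis is a program, not a WFA.
- We show that Hankel rows are exponentially inefficient for this task. We also show that the restriction on $D$ cannot be dropped from the polynomial-time result, under cryptographic assumptions (§4).
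- For layered targets with generic weights and uniform $D$, we learn a **max-plus WFA** in polynomial time (Theorem 15). The target may have any ambiguity and any pattern of $-\infty$ entries.

*Notations.* For an interval $I$ of positions, $\Sigma^I$ is the set of words occupying $I$, and $D_I$ is the marginal of $D$ on $I$. An addition, subtraction or comparison of oracle answers counts as one step, as does drawing a sample from $D$.

*Related Work.* The closest work is [15]. Daviaud and Johnson [5] show that hypotheses built from Hankel rows can represent only functions that have an automaton of a special form. Ferreira, Batz and Silva [6] avoid rows by using an SMT solver, but leave termination over the tropical semiring open. Deterministic WFAs are treated in [16]. We know of no earlier subexponential time bound for learning all max-plus WFAs.

Nondeterministic automata are the WFAs with weights $0$ and $-\infty$. They are cryptographically hard to learn with membership queries under arbitrary distributions [2]. Attias et al. [3] ask whether polynomial time is possible under the uniform distribution. We do not settle that question; our subject is real weights.

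Several of our tools are standard. These are Frank–Wolfe iteration [11], smoothing [14], norm-based matrix completion [17], and the Cauchy–Schwarz inequality for 4-cycles [8]. Karchmer [12] predicts one corner of a Boolean rectangle from the other three. Jackson [10] combines boosting with membership queries to learn DNF. Liu and Moitra [13] control compounding errors in low-rank distributions by convex projections. The resampling in §5 is in the spirit of dependent random choice [7].

## 2 Preliminaries

### 2.1 The Max-Plus Semiring

The semiring $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ has $\max$ as its addition and $+$ as its multiplication.

**Definition 2 ($(r,\mu)$-table).** Let $U,V$ be finite sets and $r,\mu$ positive integers. A matrix $H\in\mathbb R_{\max}^{U\times V}$ is an *$(r,\mu)$-table* if it can be written as
$$H(u,v)=\max_{1\le k\le r}\,(x_k(u)+y_k(v)),\qquad x_k(u),\,y_k(v)\in\mathbb R_{\max},$$
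so that, for each $(u,v)$, no finite value is taken by more than $\mu$ of the terms.

Let $\mathbb A$ be the algebra of finitely supported functions $X:\mathbb R\to\mathbb R$, with convolution as its product. Write $\delta_a$ for the unit mass at $a$, and put $\delta_{-\infty}=0$. Then $\delta_a\delta_b=\delta_{a+b}$ for all $a,b\in\mathbb R_{\max}$. Define
$$\overline X(\theta)=X(-\theta),\qquad \langle X,Y\rangle=\sum_\theta X(\theta)Y(\theta).$$
We use the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the identity $\langle XY,Z\rangle=\langle X,Z\overline Y\rangle$.

### 2.2 Weighted Automata

A max-plus WFA $A=(\Sigma,\alpha,\beta,(A_\sigma)_\sigma)$ computes $f_A(w)=\alpha A_{w_1}\cdots A_{w_\ell}\beta$, where the matrix products are over $\mathbb R_{\max}$. It is convenient to let the matrices depend on the position.

**Definition 3 (trellis).** A *trellis* of width $n$ and length $\ell\ge1$ consists of vectors $\alpha,\beta\in\mathbb R_{\max}^n$ and matrices $A_{t,\sigma}\in\mathbb R_{\max}^{n\times n}$ for $1\le t\le\ell$ and $\sigma\in\Sigma$. Its *vertices* are pairs $(t,k)$ of a time and a state. Its *edges* are the tuples $(t,\sigma,k,k')$ with $A_{t,\sigma}(k,k')$ finite. A *run* on $w\in\Sigma^\ell$ is a sequence of vertices $(0,k_0),\dots,(\ell,k_\ell)$ whose weight
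$$\alpha(k_0)+\sum_t A_{t,w_t}(k_{t-1},k_t)+\beta(k_\ell)$$
is finite. The value $f_A(w)$ is the largest weight of a run on $w$, or $-\infty$ if there is none.

A trellis is a layered WFA. Conversely, an $n$-state WFA restricted to $\Sigma^\ell$ is a trellis of width $n$.

**Definition 4 (tie number, genericity).** The *tie number* of a trellis is the largest number of runs on one word that have the same weight. A trellis is *generic* if two pairs of runs, on any words, have the same total weight only when they use the same multiset of edges.

A $k$-ambiguous automaton, which has at most $k$ runs on each word, has tie number at most $k$. A generic trellis has tie number at most $1$.

A trellis is generic if its finite entries are linearly independent over $\mathbb Q$. This holds for almost all weights, for each pattern of $-\infty$ entries. Finite precision also suffices. Genericity excludes at most $(n|\Sigma|)^{4(\ell+1)}$ linear equations, so independent random perturbations of the entries with polynomially many bits achieve it with high probability.

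A *context* for an interval $I$ is an assignment $c$ of letters to the positions outside $I$. For $z\in\Sigma^I$, let $H_I(z,c)$ be the value of $f_A$ on the word formed by $z$ and $c$.

**Lemma 5.** *Let $A$ have width $n$ and tie number $\mu_0$, and let $\mu\ge\min(n^2,\mu_0)$ be a positive integer. Then $H_I$ is an $(n^2,\mu)$-table. If $I$ is split into adjacent intervals $I_1,I_2$ and $c$ is fixed, then $(z_1,z_2)\mapsto H_I(z_1z_2,c)$ is also an $(n^2,\mu)$-table.*

*Proof.* For $H_I$, group the runs by their two vertices at the ends of $I$. For the second table, group them by their vertex between $I_1$ and $I_2$. There are at most $n^2$ groups. The best weight in a group is a function of the row plus a function of the column. Different groups with the same finite best weight contain different runs of that weight. ∎

**Definition 6 (splittable distribution).** For $K\ge1$, the distribution $D$ is *$K$-splittable* if
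$$D_{I\cup J}(zz')\le K\,D_I(z)\,D_J(z')$$
for all adjacent intervals $I,J$ and all $z\in\Sigma^I$, $z'\in\Sigma^J$.

Product distributions are $1$-splittable. Suppose $D$ is emitted by a hidden Markov chain in which every state, at every time, has probability $0$ or at least $p$. Then $D$ is $(1/p)$-splittable. Indeed, conditioning on the hidden state $s$ between $I$ and $J$ gives
$$\sum_s\Pr[s]\Pr[z\mid s]\Pr[z'\mid s]\le p^{-1}D_I(z)D_J(z').$$

## 3 WFA Learning by Table Completion

### 3.1 A Convex Relaxation of the Maximum

Fix a positive integer $\mu$ and a number $\gamma>0$ with $1/\gamma$ an integer.

**Definition 7 (box, loss).** For $h\in\mathbb R_{\max}$, let $\mathrm{Box}(h)$ be the set of $Y\in\mathbb A$ such that
$$Y(\theta)=0\ \text{ for }\theta>h,\qquad 1\le Y(h)\le\mu\ \text{ if $h$ is finite},\qquad 0\le Y(\theta)\le\mu\ \text{ for }\theta<h.$$
The *loss* $L(X,h)$ is the $\|\cdot\|_\infty$-distance from $X$ to $\mathrm{Box}(h)$. Let $\mathrm{top}(X)$ be the largest $\theta$ with $X(\theta)\ge1/2$, or $-\infty$ if there is none.

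All elements of all boxes take values in $[0,\mu]$. The definitions therefore give
$$L(X,h)<\tfrac12\ \Longrightarrow\ \mathrm{top}(X)=h,\qquad\qquad L(X,h')\le L(X,h)+\mu. \tag{1}$$
The second inequality bounds the cost of a wrong label, however wrong it is.

We smooth the loss. For $G\in\mathbb A$ with $\|G\|_1\le1$, put
$$\Phi_{X,h}(G)=\min_{Y\in\mathrm{Box}(h)}\langle G,Y-X\rangle-\gamma\|G\|_2^2,\qquad \tilde L(X,h)=\max_{\|G\|_1\le1}\Phi_{X,h}(G).$$

The maximizer is explicit. Let $\lambda(\theta)$ be the distance from $X(\theta)$ to the interval allowed at $\theta$. Then
$$\Phi_{X,h}(G)\le\sum_\theta|G(\theta)|\lambda(\theta)-\gamma\|G\|_2^2.$$
Equality holds if $G$ vanishes where $\lambda$ does and elsewhere points from $X(\theta)$ towards its interval. So the maximizer $G(X,h)$ has these signs and the magnitudes
$$\max(\lambda(\theta)-\tau,\,0)/(2\gamma),$$
where $\tau\ge0$ is least such that they sum to at most $1$. Its support lies in $\mathrm{supp}(X)\cup\{h\}$.

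**Lemma 8 (smoothing).** *We have $L-\gamma\le\tilde L\le L$. For $G=G(X,h)$ and every $\Delta\in\mathbb A$,*
$$0\ \le\ \tilde L(X+\Delta,h)-\tilde L(X,h)+\langle G,\Delta\rangle\ \le\ \|\Delta\|_2^2/(4\gamma).$$

*Proof.* The bound on $\Phi_{X,h}$ above gives $\tilde L\le L$. A signed unit mass at a point maximizing $\lambda$ gives $\tilde L\ge L-\gamma$.

For every admissible $G'$ we have $\Phi_{X+\Delta,h}(G')=\Phi_{X,h}(G')-\langle G',\Delta\rangle$. Taking $G'=G$ proves the left inequality.

The function $\Phi_{X,h}+\gamma\|\cdot\|_2^2$ is concave, and $G$ maximizes $\Phi_{X,h}$ on a convex set. Hence $\Phi_{X,h}(G')\le\tilde L(X,h)-\gamma\|G'-G\|_2^2$. The right inequality follows because
$$-\langle G'-G,\Delta\rangle-\gamma\|G'-G\|_2^2\le\|\Delta\|_2^2/(4\gamma).\qquad∎$$

For a finite probability space $\Omega$ and maps $X,Y:\Omega\to\mathbb A$, write $\langle X,Y\rangle_\Omega=\mathbb E_\omega\langle X(\omega),Y(\omega)\rangle$.

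**Lemma 9 (descent).** *Let $h:\Omega\to\mathbb R_{\max}$, $N:\Omega\to\mathbb A$ and $\kappa\ge1$. Put $R=\kappa^4/\gamma^3$ and let $J\ge4R^4/\gamma^4$. Starting from $X_0=0$, define*
$$G_j(\omega)=G(X_{j-1}(\omega),h(\omega)),\qquad X_j=(1-1/j)X_{j-1}+(R/j)Z_j.$$
*Suppose that the random maps $Z_j$ satisfy $\|Z_j(\omega)\|_1\le1$ for all $\omega$ and, conditionally on the earlier steps,*
$$\mathbb E\,\langle G_j,Z_j\rangle_\Omega\ \ge\ \big(\langle G_j,N\rangle_\Omega/\kappa\big)^4. \tag{2}$$
*Then $\mathbb E\,L(X_J(\omega),h(\omega))\le\mathbb E\,L(N(\omega),h(\omega))+3\gamma$.*

*Proof.* Write $\Psi(X)=\mathbb E_\omega\tilde L(X(\omega),h(\omega))$ and $\rho=\langle G_j,N\rangle_\Omega$. Considering the cases $\rho\ge\gamma$ and $\rho<\gamma$ shows that
$$R(\rho/\kappa)^4=\rho^4/\gamma^3\ge\rho-\gamma.$$
By (2) and the left inequality of Lemma 8, conditionally on the earlier steps,
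$$\mathbb E\,\langle G_j,RZ_j-X_{j-1}\rangle_\Omega\ \ge\ \langle G_j,N-X_{j-1}\rangle_\Omega-\gamma\ \ge\ \Psi(X_{j-1})-\Psi(N)-\gamma.$$

Every $X_j(\omega)$ has $\|\cdot\|_1$-norm at most $R$. So the increment $(RZ_j-X_{j-1})/j$ has $\|\cdot\|_2$-norm at most $2R/j$ at every $\omega$. Put $a_j=\mathbb E\,\Psi(X_j)-\Psi(N)-\gamma$. The right inequality of Lemma 8 gives
$$a_j\le(1-1/j)\,a_{j-1}+R^2/(\gamma j^2).$$
Multiplying by $j$ and summing yields $Ja_J\le(R^2/\gamma)\sum_{j\le J}1/j\le2R^2\sqrt J/\gamma$. Thus $a_J\le\gamma$. Passing from $\tilde L$ to $L$ costs a further $\gamma$. ∎

### 3.2 Completing a Table

Let $H$ be an $(r,\mu)$-table, and let $U$ and $V$ carry probability distributions that we can sample. We have two corrupted copies $B,C\in\mathbb R_{\max}^{U\times V}$ of $H$. We may read $B$ only in sampled rows and $C$ only in sampled columns.

To keep supports small, we use unbiased rounding. Given $G$ with $\|G\|_1\le1$, assign consecutive subintervals of $[0,1)$, of lengths $|G(\theta)|$, to the points $\theta$ of its support in increasing order. Let $\mathrm{rnd}_\xi(G)$ be $\mathrm{sign}(G(\theta))\delta_\theta$ if $\xi$ lies in the interval of $\theta$, and $0$ if $\xi$ lies in no interval. For uniform $\xi$ we have $\mathbb E\,\mathrm{rnd}_\xi(G)=G$.

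**Procedure Complete.** Put
$$R_1=r^4/\gamma^3,\quad R_2=R_1^4/\gamma^3,\quad J_i=4R_i^4/\gamma^4\ \ (i=1,2),\quad m=J_1+J_2,$$
and let $X_0=Y_0=0$. All draws below are independent. They are made once, for all entries $(u,v)$, and together form the *seed*.

*Phase 1 (learn features of the columns from $B$).* For $j=1,\dots,J_1$, draw $u_j\in U$, $v_j\in V$ and uniform $\xi,\xi',\xi''$. Define
$$\begin{aligned}
G_j(u,v)&=G(X_{j-1}(u,v),B(u,v)),\\
\varphi_j(u)&=\mathrm{rnd}_\xi\,G_j(u,v_j),\\
\psi_j(v)&=\overline{\mathrm{rnd}_{\xi'}\,G_j(u_j,v_j)}\cdot\mathrm{rnd}_{\xi''}\,G_j(u_j,v),\\
X_j(u,v)&=(1-1/j)X_{j-1}(u,v)+(R_1/j)\,\varphi_j(u)\psi_j(v).
\end{aligned}$$

*Phase 2 (fit a row of $C$ to these features).* For $j=1,\dots,J_2$, draw $v'_j\in V$, a uniform index $i\le J_1$ and a uniform $\xi$. Define
$$\begin{aligned}
G'_j(u,v)&=G(Y_{j-1}(u,v),C(u,v)),\\
Y_j(u,v)&=(1-1/j)Y_{j-1}(u,v)+(R_2/j)\cdot\mathrm{rnd}_\xi\big(G'_j(u,v'_j)\big)\,\overline{\psi_i(v'_j)}\,\psi_i(v).
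\end{aligned}$$

The output is $\mathrm{Complete}^{B,C}(u,v)=\mathrm{top}(Y_{J_2}(u,v))$.

**Theorem 10 (completion).** *Let $P=\{u_j\}$ and $S=\{v_j\}\cup\{v'_j\}$ be the sampled rows and columns, each at most $m=\mathrm{poly}(r,1/\gamma)$ in number. The value $\mathrm{Complete}^{B,C}(u,v)$ can be computed in $\mathrm{poly}(m)$ steps from $B$ on $P\times(S\cup\{v\})$ and $C$ on $\{u\}\times S$.*

*Let $u,v$ be independent random indices, and put $p_B=\Pr[B\ne H]$ and $p_C=\Pr[C\ne H]$. Then, over the seed and $(u,v)$,*
$$\Pr[\mathrm{Complete}^{B,C}(u,v)\ne H(u,v)]\le4\mu(p_B+p_C)+12\gamma.$$

*Proof.* We first check the computation. By induction on $j$, the values of $B$ on $P\times(S\cup\{v\})$ determine $G_j$ and $X_j$ on that block, $\varphi_j$ on $P$, and $\psi_j$ on $S\cup\{v\}$. Phase 2 then needs $G'_j$ only on $\{u\}\times S$, and it determines $Y_j$ on $\{u\}\times(S\cup\{v\})$. Each iteration adds at most one point to each support.

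For the error bound, put
$$N(u,v)=\sum_{k\le r}\delta_{x_k(u)}\delta_{y_k(v)}.$$
By Definition 2, $N(u,v)\in\mathrm{Box}(H(u,v))$.

*Phase 1.* We verify (2) on $\Omega=U\times V$, with labels $B$ and $\kappa=r$. Write $G=G_j$ and
$$M(u,u')=\mathbb E_v\,G(u,v)\overline{G(u',v)}.$$
The three roundings are independent and unbiased, so
$$\mathbb E\,\langle G,\varphi_j\psi_j\rangle_\Omega
=\mathbb E_{u,v,u',v'}\big\langle G(u,v),\,G(u,v')\overline{G(u',v')}G(u',v)\big\rangle
=\mathbb E_{u,u'}\|M(u,u')\|_2^2.$$
Let $\rho_k=\mathbb E_{u,v}\langle G(u,v),\delta_{x_k(u)}\delta_{y_k(v)}\rangle$. Two applications of Cauchy–Schwarz give
$$\rho_k^2\le\mathbb E_v\big\|\mathbb E_u\,G(u,v)\overline{\delta_{x_k(u)}}\big\|_2^2
=\mathbb E_{u,u'}\big\langle M(u,u'),\,\delta_{x_k(u)}\overline{\delta_{x_k(u')}}\big\rangle
\le\big(\mathbb E\|M\|_2^2\big)^{1/2}.$$
Since $\langle G,N\rangle_\Omega=\sum_k\rho_k$, this proves (2).

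Let $X=X_{J_1}$. Lemma 9 and (1) give
$$\mathbb E\,L(X,B)\le\mathbb E\,L(N,B)+3\gamma\le\mu p_B+3\gamma.$$
The copies $B$ and $C$ differ with probability at most $p_B+p_C$. Another use of (1) yields
$$\mathbb E\,L(X,C)\le2\mu p_B+\mu p_C+3\gamma. \tag{3}$$

*Phase 2.* Fix $u$ and the draws of Phase 1. We verify (2) on $\Omega=V$, with labels $C(u,\cdot)$ and $\kappa=R_1$. The role of $N$ is played by
$$X(u,\cdot)=R_1\,\mathbb E_i\,\varphi_i(u)\psi_i(\cdot).$$
Write $G(v)=G'_j(u,v)$ and $M_i=\mathbb E_v\,G(v)\overline{\psi_i(v)}$. The left side of (2) equals $\mathbb E_i\|M_i\|_2^2$, which is at most $1$. Also
$$|\langle G,X(u,\cdot)\rangle_\Omega|/R_1=|\mathbb E_i\langle M_i,\varphi_i(u)\rangle|\le\big(\mathbb E_i\|M_i\|_2^2\big)^{1/2}.$$
Taking fourth powers proves (2).

Apply Lemma 9 and average over $u$ and Phase 1. With (3), this gives
$$\mathbb E\,L(Y_{J_2},C)\le2\mu p_B+\mu p_C+6\gamma.$$
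By (1) and Markov's inequality, the output differs from $C$ with probability at most twice this bound. Adding $p_C$ completes the proof. ∎

The magnitudes that are rounded are rationals with denominators at most $2m^2$. Hence each $\xi$ may be drawn from the multiples of $1/(2m^2)!$ without changing the analysis.

### 3.3 The Learning Algorithm

Split the positions $1,\dots,\ell$ recursively into halves. This gives a binary tree of intervals of height $d=\lceil\log_2\ell\rceil$. We define a distribution $Q_I$ on the contexts of each node $I$. The root has only the empty context. If $I$ has children $I_1,I_2$, then
$$Q_{I_1}=Q_I\otimes D_{I_2},\qquad Q_{I_2}=Q_I\otimes D_{I_1}.$$
All these distributions can be sampled using samples from $D$. Let $g_I(z,c)$ be the oracle's answer on the word formed by $z$ and $c$.

**Algorithm 1.** Use Complete with $r=n^2$ and $1/\gamma=\lceil12(64K\mu^2)^d/\varepsilon\rceil$. At each inner node $I$ draw two independent seeds. The *merge seed* uses the distributions $D_{I_1},D_{I_2}$, and the *transfer seed* uses $D_I,Q_I$. Define estimates $F_I$ of $H_I$ from the leaves upwards.

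1. At a leaf, $F_I=g_I$.
2. (*Merge.*) At an inner node, for a context $c$, put
$$B(z_1,z_2)=F_{I_2}(z_2,(c,z_1)),\qquad C(z_1,z_2)=F_{I_1}(z_1,(c,z_2)).$$
With the merge seed, let $E_I(z_1z_2,c)=\mathrm{Complete}^{B,C}(z_1,z_2)$.
3. (*Transfer.*) With the transfer seed, let $F_I=\mathrm{Complete}^{g_I,E_I}$.

The hypothesis is $h(w)=F_{\mathrm{root}}(w)$. It stores the seeds and the oracle answers listed in the proof below.

The transfer step ensures that $E_I$ is needed in only $m$ contexts. Without it, the number of contexts would multiply at every level.

**Theorem 11 (learning).** *Let the target be a trellis of width $n$, length $\ell$ and tie number $\mu_0$, and let $D$ be $K$-splittable. Given $n$, $K$ and a positive integer $\mu\ge\min(n^2,\mu_0)$, Algorithm 1 solves Problem 1 with non-adaptive membership queries. The number of queries, the learning time and the time to evaluate $h$ are at most*
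$$\mathrm{poly}(n,|\Sigma|,1/\varepsilon)\cdot(2\ell)^{O(\log(2K\mu))}.$$

*Suppose moreover that $D$ is a product distribution, $K=1$, and the oracle answers by a fixed function $g$ with $\Pr_D[g\ne f]=\nu$. Then the expected error is at most $\varepsilon+(64\mu^2)^d\nu$.*

*Proof.* We first bound the cost. Let $P_I,S_I$ be the sampled rows and columns of the merge seed at $I$. Let $P'_I,S'_I$ be those of the transfer seed. To evaluate $h(w)$, we tabulate each $F_I$ on a set $\mathcal Z_I\times\mathcal C_I$. At the root, $\mathcal Z_I=\{w\}$ and $\mathcal C_I$ contains the empty context. For the children of $I$, put
$$\begin{aligned}
\mathcal Z_{I_1}&=\mathcal Z_I|_{I_1},&\mathcal C_{I_1}&=S'_I\times S_I,\\
\mathcal Z_{I_2}&=\mathcal Z_I|_{I_2}\cup S_I,\quad&\mathcal C_{I_2}&=S'_I\times P_I.
\end{aligned}$$

By Theorem 10, the table of $F_I$ needs $g_I$ on $P'_I\times(S'_I\cup\mathcal C_I)$ and $E_I$ on $\mathcal Z_I\times S'_I$. These values of $E_I$ need only the tables of the two children. At a leaf it suffices to know $g_I$ on $\Sigma\times\mathcal C_I$.

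The sets $\mathcal C_I$ do not depend on $w$. So all the required oracle answers are determined by the seeds and can be requested in advance. Moreover, $|\mathcal Z_I|\le1+dm$ and $|\mathcal C_I|\le m^2$. The total cost is therefore $\mathrm{poly}(\ell,m,|\Sigma|)$. This is within the stated bound because $d\le\log_2(2\ell)$.

We next bound the error. Put $\eta=12\gamma$, and put $\nu=0$ if the oracle is exact. In either case of the theorem, $g_I$ differs from $H_I$ with probability $\nu$ under $D_I\otimes Q_I$. Let $e_I$ be the probability that $F_I\ne H_I$, over the seeds and $(z,c)\sim D_I\otimes Q_I$. At a leaf, $e_I=\nu$.

At an inner node, fix $c$ and all seeds below $I$. Apply Lemma 5 and Theorem 10 to the merge step, then average over these seeds and $c\sim Q_I$. The corruption rates average to $e_{I_2}$ and $e_{I_1}$. Thus, under $D_{I_1}\otimes D_{I_2}\otimes Q_I$, the estimate $E_I$ is wrong with probability at most
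$$4\mu(e_{I_1}+e_{I_2})+\eta.$$
Under $D_I\otimes Q_I$ this probability is at most $K$ times as large. The transfer seed is independent of $E_I$, so a second application of Lemma 5 and Theorem 10 gives
$$e_I\le4\mu\Big(\nu+K\big(4\mu(e_{I_1}+e_{I_2})+\eta\big)\Big)+\eta
\le32K\mu^2\big(\max(e_{I_1},e_{I_2})+\nu+\eta\big).$$
By induction, a node of height $s$ satisfies $e_I\le(64K\mu^2)^s(\nu+\eta)$. At the root, the choice of $\gamma$ gives both claims. ∎

Every number computed from the oracle answers is an integer combination of them. Each iteration of Complete enlarges the coefficients by at most a constant factor, so they have $O(md)$ bits. For rational weights, the same time bound therefore holds in bit operations, up to a polynomial in the bit length of the target.

Taking $\mu=n^2$ or $\mu=k$ gives the following.

**Corollary 12.** *Under every product distribution, Problem 1 is solvable in time*

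1. *$\mathrm{poly}(n,|\Sigma|,1/\varepsilon)\cdot(2\ell)^{O(\log2n)}$ for all $n$-state max-plus WFAs;*
2. *$\mathrm{poly}(n,|\Sigma|,1/\varepsilon)\cdot(2\ell)^{O(\log2k)}$ for $k$-ambiguous $n$-state max-plus WFAs, given $k$.*

## 4 Hankel Rows and Arbitrary Distributions

Allowing errors does not by itself make row-based tables small. The following is a finite version of the divergence example in [15].

**Example 13.** Let $\Sigma=\{0,1,2\}$, and let $\mathrm{val}(u)$ be the number with ternary expansion $u$. For $u\in\Sigma^{\ell-1}$, put $f(u\sigma)=\sigma\cdot\mathrm{val}(u)$. An unambiguous trellis of width $3$ computes $f$ by guessing the last letter.

The row of $u$ is $(0,x,2x)$ with $x=\mathrm{val}(u)$. Suppose it is a max-plus combination of rows $(0,x_i,2x_i)$ with coefficients $c_i$. Choose $i$ with $c_i+x_i=x$. The first coordinate gives $c_i\le0$, so $x_i\ge x$. The last gives $c_i+2x_i\le2x$, so $x_i\le x$.

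Thus no row is generated by the others. Generating even half of these rows by Hankel rows takes at least $3^{\ell-1}/2$ of them. Algorithm 1 learns $f$ in polynomial time under every product distribution.

Some restriction on the distribution is necessary. Angluin and Kharitonov [2] proved the following. Assume that inverting RSA, factoring Blum integers, or deciding quadratic residuosity is intractable. Then finite unions of deterministic automata cannot be predicted in polynomial time, under arbitrary distributions, from examples and membership queries.

**Proposition 14.** *Under that assumption, no algorithm solves Problem 1 for every $D$ with learning and evaluation time polynomial in $n,\ell,1/\varepsilon$ and the bit length of the weights. This holds already for $3$-ambiguous trellises with integer weights over three letters.*

*Proof.* Consider a union of $s$ deterministic automata over $\{0,1\}$, with examples of length at most $p$. Pad examples to length $p$ with the letter $2$, which the automata ignore. For $w=x_1\cdots x_s$ with each $x_j\in\{0,1,2\}^p$, put
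$$a(w)=\sum_{j=2}^s3^{pj}\big(\mathrm{val}(x_j)-\mathrm{val}(x_1)\big).$$
Each difference has absolute value below $3^p$. Hence $a(w)=0$ exactly when all the $x_j$ are equal. Let $b(w)=1$ if the $j$-th automaton accepts $x_j$ for some $j$, and let $b(w)=0$ otherwise.

Each of $a$, $-a$ and $b$ is computed by a trellis of polynomial size with one run per word. So $f=\max(a,-a,b)$ is $3$-ambiguous.

If $a(w)\ne0$, then $f(w)=|a(w)|$, which we can compute without an oracle. If $w=x^s$, then $f(w)$ is the label of $x$. We can therefore simulate membership queries to $f$, and we translate examples by $x\mapsto x^s$. A polynomial-time learner for $f$ would then predict the union. ∎

## 5 Learning an Automaton when the Weights Are Generic

Algorithm 1 applies to generic trellises with $\mu=1$, but it does not return an automaton. Genericity allows more: four membership queries can certify that two optimal runs meet.

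**Theorem 15.** *Let $A$ be a generic trellis of width at most $n$ and length $\ell$, let $|\Sigma|\ge2$, and let $D$ be uniform. Algorithm 2 below uses non-adaptive membership queries and takes time $\mathrm{poly}(n,\ell,|\Sigma|,1/\varepsilon)$. It returns a max-plus WFA $A'$ such that $f_{A'}(w)\le f_A(w)$ for every word $w$, and $\Pr_D[f_{A'}\ne f_A]\le\varepsilon$ in expectation.*

Write $f=f_A$, and put
$$\eta=\varepsilon/(5\ell),\qquad\lambda=\eta/n,\qquad\Gamma=\lambda^{-10},\qquad T=\lceil\Gamma/\eta^2\rceil.$$
Let $b$ be the least integer with $|\Sigma|^b\ge2\Gamma/\eta$. Then $|\Sigma|^{4b}$ is polynomial in the parameters. If $\ell<4b$, we query all words and return their prefix tree.

Otherwise, divide the positions into $q\ge2$ blocks with lengths in $[2b,4b)$. Let block $i$ end at $t_i$, and put $t_0=0$. Write $w\bowtie_iw'$ for the word that follows $w$ up to position $t_i$ and $w'$ afterwards.

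**Algorithm 2.**

1. For each block $i$ and each possible content $z$ of that block, draw $T$ independent uniform words having $z$ in block $i$. Let $S_i$ contain those words drawn for block $i$ on which $f$ is finite.
2. Call a pair $(w,w')$ *separated at $i$* if the words differ somewhere in $(t_i-b,t_i]$ and somewhere in $(t_i,t_i+b]$. Link $w\in S_i$ to $w'\in S_{i+1}$ if they are separated at $i$ and
$$f(w\bowtie_iw')+f(w'\bowtie_iw)=f(w)+f(w'). \tag{4}$$
Give the link the weight $f(w\bowtie_iw')-f(w')$.
3. For each $w\in S_i$, create a path of weight $0$ reading block $i$ of $w$. Join these paths by the links. The paths for $S_1$ are initial, with weight $0$. The path for $w\in S_q$ is final, with weight $f(w)$.

Each link can be absorbed into the next transition, so this defines a WFA $A'$ of polynomial size. All the words in (4), for all drawn pairs, can be queried in advance.

The runs of $A'$ correspond to linked chains $w_1,\dots,w_q$. Such a run reads block $i$ from $w_i$ and has weight
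$$\sum_{i<q}\big(f(w_i\bowtie_iw_{i+1})-f(w_{i+1})\big)+f(w_q). \tag{5}$$

The proof has four steps.

- **Step 1.** Linked words have optimal runs that meet.
- **Step 2.** Every run of $A'$ therefore comes from a run of $A$.
- **Step 3.** Most words have a random chain, of bounded density, that reproduces their optimal run.
- **Step 4.** The sample contains such a chain.

When $f(w)$ is finite, let $\pi(w)$ be the unique optimal run. Let $\mathrm{pre}_t(w)$ be its weight up to time $t$, including the initial weight. We repeatedly use the following *exchange property*. If two optimal runs read the same letters between two common vertices, they coincide there. The same holds before, or after, a single common vertex. Otherwise, exchanging the two parts would give a heavier run or a second optimal run.

### 5.1 Step 1: Linked runs meet

**Lemma 16.** *If $w\in S_i$ is linked to $w'\in S_{i+1}$, then $\pi(w)$ and $\pi(w')$ share a vertex at some time $\tau$ with $|\tau-t_i|<b$. The words agree at all positions between the times $\tau$ and $t_i$, and the link has weight $\mathrm{pre}_\tau(w)-\mathrm{pre}_\tau(w')$.*

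*Proof.* Let $a$ be the last position at most $t_i$ where the words differ, and let $a'$ be the first such position after $t_i$. Put $x=w\bowtie_iw'$. By (4) and genericity, every edge of $\pi(x)$ belongs to $\pi(w)$ or to $\pi(w')$. The letters force its edge at position $a$ to belong to $\pi(w)$, and its edge at position $a'$ to belong to $\pi(w')$.

Hence, for some $a\le\tau<a'$, its edge at $\tau$ belongs to $\pi(w)$ and its edge at $\tau+1$ belongs to $\pi(w')$. All three runs visit the same vertex at time $\tau$. Separation gives $|\tau-t_i|<b$.

The words $w,w'$ agree strictly between positions $a$ and $a'$. So $x$ agrees with $w$ up to $\tau$ and with $w'$ after $\tau$. The exchange property gives
$$f(x)=\mathrm{pre}_\tau(w)+f(w')-\mathrm{pre}_\tau(w').\qquad∎$$

### 5.2 Step 2: The hypothesis never overestimates

**Proposition 17.** *We have $f_{A'}\le f$.*

*Proof.* Take a linked chain $w_1,\dots,w_q$ and its meeting times $\tau_1,\dots,\tau_{q-1}$ from Lemma 16. They increase, because the blocks have length at least $2b$.

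Follow $\pi(w_1)$ until $\tau_1$, then $\pi(w_2)$ until $\tau_2$, and so on. This is a run of $A$. By Lemma 16, it reads the same word as the chain, and its weight is (5). ∎

### 5.3 Step 3: A random chain

Let $w^*=z_1\cdots z_q$ be uniform, divided into blocks. Let $\mathcal W_i$ be the set of words having $z_i$ in block $i$. The *measure* of a set of prefixes, of suffixes, or of words in $\mathcal W_i$ is its probability under the corresponding uniform distribution.

Suppose $f(w^*)$ is finite, and let $k_i$ be the vertex of $\pi(w^*)$ at time $t_i$. Call $(w,w')\in\mathcal W_i\times\mathcal W_{i+1}$ *aligned* if the four words in (4) have optimal runs visiting $k_i$. Call the pair *good* if it is aligned and separated at $i$. By the exchange property, aligned pairs satisfy (4).

**Lemma 18.** *There are random words $W_i\in\mathcal W_i$ and an event $\mathcal E$, both independent of the algorithm's sample, with the following properties.*

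1. *On $\mathcal E$, the value $f(w^*)$ is finite and all pairs $(W_i,W_{i+1})$ are aligned.*
2. *$\Pr[f(w^*)\text{ is finite and }\mathcal E\text{ fails}]\le2(q-1)\eta$.*
3. *Restricted to $\mathcal E$, the law of $(w^*,W_i,W_{i+1})$ has density at most $\Gamma$ with respect to the law in which $W_i,W_{i+1}$ are independent and uniform in $\mathcal W_i,\mathcal W_{i+1}$, given $w^*$.*

*Proof.* If $f(w^*)=-\infty$, put $W_i=w^*$. Otherwise we construct $W_i=u_iz_iv_i$, with $u_1$ and $v_q$ empty.

For $i\ge2$, let $U_i$ be the set of prefixes $u$ such that $\pi(uz_i\cdots z_q)$ exists and visits $k_{i-1}$. This set contains the corresponding prefix of $w^*$. Draw the $u_i$ independently and uniformly from the $U_i$. By the exchange property, $\pi(u_iz_i\cdots z_q)$ follows $\pi(w^*)$ from time $t_{i-1}$ onwards.

For $i<q$, consider the three prefixes
$$u_{i-1}z_{i-1}z_i,\qquad u_iz_i,\qquad u_{i+1},$$
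omitting the first when $i=1$. Let $V_i$ be the set of suffixes $v$ such that $\pi(pv)$ exists and visits $k_i$ for each of these prefixes $p$. It contains $z_{i+1}\cdots z_q$. Draw the $v_i$ independently and uniformly from the $V_i$.

We check alignment. The runs on $W_i$ and $u_{i+1}v_i$ visit $k_i$ by the definition of $V_i$. The other two words are $u_jz_j\cdots z_{i+1}v_{i+1}$ for $j=i,i+1$. Up to time $t_{i+1}$, the optimal run on such a word equals $\pi(u_jz_j\cdots z_q)$. This is trivial if $i+1=q$, and otherwise holds because both runs visit $k_{i+1}$. So these two runs also visit $k_i$.

Let $\mathcal E$ be the event that $f(w^*)$ is finite, every $U_i$ has measure at least $\lambda$, and every $V_i$ has measure at least $\lambda^4$. Property 1 is now proved.

For a fixed suffix, the prefixes giving a finite value fall into at most $n$ classes, according to the optimal vertex at the cut. Thus $U_i$ has measure below $\lambda$ with probability at most $n\lambda=\eta$.

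On the event that all the $U_i$ are large, $(w^*,u_{i-1},u_i,u_{i+1})$ has density at most $\lambda^{-3}$ with respect to the uniform law. Under that law, $z_{i+1}\cdots z_q$ is independent of the three prefixes defining $V_i$. These prefixes determine at most $n$ candidates for $V_i$, one for each vertex. The suffix lies in a candidate of measure below $\lambda^4$ with probability at most $n\lambda^4$. So $V_i$ is too small with probability at most $\lambda^{-3}n\lambda^4=\eta$. This proves property 2.

On $\mathcal E$, each of $u_i,u_{i+1}$ has conditional density at most $\lambda^{-1}$, and each of $v_i,v_{i+1}$ has conditional density at most $\lambda^{-4}$. Their product is $\Gamma$, which proves property 3. ∎

### 5.4 Step 4: Wrapping up

*Proof of Theorem 15.* If $f(w^*)=-\infty$, Proposition 17 already gives $f_{A'}(w^*)=f(w^*)$.

Suppose $f(w^*)$ is finite and the sample contains a chain $w_i\in S_i\cap\mathcal W_i$ whose consecutive pairs are good. These pairs are linked, and the $i$-th link has weight $\mathrm{pre}_{t_i}(w_i)-\mathrm{pre}_{t_i}(w_{i+1})$. By the exchange property, $\pi(w_i)$ coincides with $\pi(w^*)$ on block $i$. Hence (5) equals $f(w^*)$, and Proposition 17 gives $f_{A'}(w^*)=f(w^*)$. It remains to bound the probability that no such chain exists.

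Under the uniform law of Lemma 18(3), a pair fails to be separated with probability at most $2|\Sigma|^{-b}\le\eta/\Gamma$. So, for each $i$, the probability that $\mathcal E$ holds and $(W_i,W_{i+1})$ is not good is at most $\eta$.

Define sets of reachable words. Let $\mathcal R_1=\mathcal W_1$. Let $\mathcal R_{i+1}$ consist of the words $w'\in\mathcal W_{i+1}$ that form a good pair with some $w\in\mathcal R_i\cap S_i$. The set $\mathcal R_i$ depends only on $w^*$ and the samples for earlier blocks. For $w'\in\mathcal W_{i+1}$, put
$$\mathcal N(w')=\{w\in\mathcal R_i:(w,w')\text{ is good}\}.$$

Suppose that $\mathcal E$ holds, $(W_i,W_{i+1})$ is good and $W_i\in\mathcal R_i$, but $W_{i+1}\notin\mathcal R_{i+1}$. Then one of two events occurs.

- The set $\mathcal N(W_{i+1})$ contains $W_i$ and has measure below $\eta/\Gamma$. Condition on the samples for earlier blocks. By Lemma 18(3), this event together with $\mathcal E$ has probability at most $\eta$.
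- The set $\mathcal N(W_{i+1})$ has measure at least $\eta/\Gamma$, but all $T$ words drawn from $\mathcal W_i$ miss it. This has probability at most $(1-\eta/\Gamma)^T\le\eta$.

Finally, apply the same two alternatives to $\mathcal R_q$. The probability that $\mathcal E$ holds and $W_q\in\mathcal R_q$, but $\mathcal R_q\cap S_q$ is empty, is at most $2\eta$. Any word in $\mathcal R_q\cap S_q$ ends a chain of the required kind.

The total failure probability is at most
$$2(q-1)\eta+(q-1)\eta+2(q-1)\eta+2\eta\le5q\eta\le\varepsilon.\qquad∎$$

## 6 Conclusions & Future Work

Under product distributions, membership queries alone suffice to predict the exact values of any max-plus WFA on most words of a given length. The time is quasi-polynomial in general and polynomial when ties are bounded. For generic trellises under the uniform distribution, the predictor can itself be a max-plus WFA.

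Three questions remain. We do not know whether the dependence on ties can be removed from Theorem 11; removing it would answer the question of [3]. Theorem 15 does not cover automata that reuse a weight at different positions, since (4) can then hold for runs that do not meet. Finally, our polynomials have high degree, and we have not implemented either algorithm.
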